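# Second-Order Conditions for Sums and Saddle Points of Lower Semi-continuous Functions on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The Crandall–Ishii theorem on sums is false in infinite dimensions for the usual subjets. We prove that it holds for lower semi-continuous functions on separable Hilbert spaces, with an operator inequality on the whole space, when subjets are defined through Chaney's directional convergence. We then prove a Morse index estimate for any lower semi-continuous, bounded below function on such a space. At a nontrivial relaxed homological minimax value of dimension \(k\), some finite convex combination of these subjets, taken at neighbouring points, is almost critical and almost nonnegative on a subspace of codimension at most \(k\). Both results fail without separability.

## 1. INTRODUCTION

Let \(H\) be a real Hilbert space and \(f:H\to(-\infty,+\infty]\) an l.s.c. (lower semi-continuous) function, finite at \(x\). For \(p,u\in H\) put
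\[
f''_-(x;p,u)=\liminf_{t\downarrow0,\ u'\to u}\frac{f(x+tu')-f(x)-t\langle p,u'\rangle}{t^2}.
\]
For unit \(u\), Chaney's second-order derivative [2] is the same lower limit, restricted to points carrying subgradients which tend to \(p\). A lower bound for \(f''_-\) is therefore also one for Chaney's derivative. Extending [2, 9], Chou, Li, Ng and Shi [4] used these derivatives to give optimality conditions for one l.s.c. function on a smooth Banach space. Their sufficient condition yields a *weak local strict minimum point*: for each unit \(u\), one has \(f(x+tu')>f(x)\) whenever \(t>0\) is small and \(u'\) is near \(u\).

A second-order theory must also treat sums, which is how constraints enter, and critical points other than minima. In \(\mathbb R^n\) the first task is accomplished by the theorem on sums [5, Theorem 3.2], which rests on Alexandrov's theorem and Jensen's lemma [10]. Deville and El Haddad [7] showed that the resulting sum rule fails in Hilbert space. The substitutes due to Lions [14] and Crandall, Kocan and Święch [6] separate the summands only along a finite-dimensional subspace. For the second task, the Morse index estimates of Lazer and Solimini [12] and Fang and Ghoussoub [8] concern \(C^2\) functionals with additional Fredholm or Hölder assumptions. The nonsmooth theory initiated by Chang [3] gives first-order conditions.

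We show that both tasks can be carried out for l.s.c. functions on a separable Hilbert space, provided that test quadratics touch the function in the weak sense of [4].

## 2. OPTIMALITY CONDITIONS AND DIRECTIONAL SUBJETS

Let \(\mathcal S(H)\) be the space of bounded self-adjoint operators on \(H\), and write \(A[h]=\langle Ah,h\rangle\). Open and closed balls are denoted by \(B(x,r)\) and \(B[x,r]\). A pair \((p,A)\in H\times\mathcal S(H)\) is a *Fréchet subjet* of \(f\) at \(x\), written \((p,A)\in J_Ff(x)\), if
\[
f(x+h)\ge f(x)+\langle p,h\rangle+\tfrac12A[h]+o(|h|^2).
\]
If this holds for some \(A\), then \(p\) is a *proximal subgradient*. We call \((p,A)\) a *directional subjet*, and write \((p,A)\in J_Df(x)\), if \(p\) is a proximal subgradient and
\[
f''_-(x;p,u)\ge\tfrac12A[u]\qquad\text{for every unit vector }u. \tag{1}
\]
Condition (1) says that, for each \(\eta>0\), \(x\) is a weak local strict minimum point of \(f-\langle p,\cdot-x\rangle-\frac12(A-\eta I)[\cdot-x]\). Clearly \(J_Ff(x)\subseteq J_Df(x)\), with equality in finite dimensions.

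**Theorem 2.1** (Theorem on Sums). *Let \(f_i\) be l.s.c. functions on separable Hilbert spaces \(H_i\), \(1\le i\le m\), and let \(S(x)=\sum f_i(x_i)\) on \(H_1\times\dots\times H_m\). Let \((\bar p,B)\in J_FS(\bar x)\) and \(\mu,\varepsilon>0\). Then there exist \(x_i\in H_i\) and \((p_i,A_i)\in J_Df_i(x_i)\) such that \(|x_i-\bar x_i|\), \(|p_i-\bar p_i|\), \(|f_i(x_i)-f_i(\bar x_i)|\) are less than \(\varepsilon\), and*
\[
B-\mu B^2-\varepsilon I\le\operatorname{diag}(A_1,\dots,A_m)\le(\mu^{-1}+\|B\|+\varepsilon)I. \tag{2}
\]

**Corollary 2.1** (Necessary Condition at a Minimum). *Let \(H\) be separable. Let \(f_1\) be l.s.c., and let \(f_2,\dots,f_m\) be uniformly continuous near \(\bar x\). Suppose that \(\sum f_i\) has a finite local minimum at \(\bar x\). Then for each \(\varepsilon>0\) there exist \(x_i\in B(\bar x,\varepsilon)\) and \((p_i,A_i)\in J_Df_i(x_i)\) such that*
\[
|f_i(x_i)-f_i(\bar x)|<\varepsilon,\qquad\Big|\sum p_i\Big|<\varepsilon,\qquad\sum A_i\ge-\varepsilon I.
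\]

**Corollary 2.2** (Comparison). *Let \(H\) be separable and \(\varphi:H\to\mathbb R\) uniformly continuous. Let \(F:H\times\mathcal S(H)\to\mathbb R\) be nonincreasing in the second variable and uniformly norm continuous on bounded sets. Let \(-u\) and \(v\) be bounded l.s.c. functions such that, for all \(x\),*
\[
u(x)+F(-p,-A)\le\varphi(x)\ \text{ on }J_D(-u)(x),\qquad v(x)+F(p,A)\ge\varphi(x)\ \text{ on }J_Dv(x).
\]
*Then \(u\le v\).*

Unlike [14], this corollary does not ask that \(F\) be determined by finite-dimensional compressions of \(A\). In exchange, the inequalities are imposed on the larger sets \(J_D\). We make no claim about existence of solutions.

We turn to saddle points. Chains and cycles are singular, with coefficients in \(\mathbb Z\) or in a fixed field, and \(|\Sigma|\) is the support of a chain \(\Sigma\). Let \(k\ge1\) and let \(z\) be a reduced \((k-1)\)-cycle in \(H\). Put \(f_\delta(x)=\inf_{B(x,\delta)}f\), and define the *relaxed minimax value*
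\[
c=\lim_{\delta\downarrow0}\ \inf_{\partial\Sigma=z}\ \sup_{|\Sigma|}f_\delta. \tag{3}
\]
If \(f\) is uniformly continuous, \(f_\delta\) may be replaced by \(f\). The choice \(k=1\), \(z=[e_1]-[e_0]\) gives the mountain pass value, and a sphere \(z\) gives a homological linking value.

**Theorem 2.2** (Necessary Condition at a Minimax Value). *Let \(H\) be separable, let \(f\) be l.s.c. and bounded below, and suppose that \(\sup_{|z|}f<c<+\infty\). Then for each \(\varepsilon>0\) there exist finitely many points \(x_i\), subjets \((p_i,A_i)\in J_Df(x_i)\), weights \(\lambda_i>0\) with \(\sum\lambda_i=1\), and a closed subspace \(V\) of codimension at most \(k\) such that*

(i) \(|x_i-x_j|<\varepsilon\) *for all \(i,j\), and* \(\sum\lambda_i|f(x_i)-c|<\varepsilon\);

(ii) \(|\sum\lambda_ip_i|<\varepsilon\);

(iii) \(\sum\lambda_iA_i[u]\ge-\varepsilon\) *for every unit vector* \(u\in V\).

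*In particular, \(\sum\lambda_if''_-(x_i;p_i,u)\ge-\varepsilon\) for every unit \(u\in V\).*

No compactness is assumed. The function \(\max(-1,-|t|)\) on \(\mathbb R\) shows that one point is not enough. We do not assert a bound on the number of points.

**Example 2.1.** Neither \(J_D\) nor separability can be dispensed with (compare [7]). On \(\ell_2\) consider the \(C^{1,1}\) function \(h(w)=\sum w_n|w_n|\). Fix \(w\) and \(t>0\). The first-order Taylor remainder of \(\pm h\) for the increment \(\mp te_n\) tends to \(-t^2\) as \(n\to\infty\). Hence every Fréchet subjet of \(h\) or \(-h\) satisfies \(\limsup A[e_n]\le-2\). Since \(h+(-h)=0\), Corollary 2.1 is false for \(J_F\), and so is Theorem 2.1.

Next, on \(\mathbb R\times\ell_2\) let
\[
f(t,w)=\tfrac12|w|^2-\min(1,|t+h(w)|),\qquad z=[(1,0)]-[(-1,0)].
\]
Then \(c=0\). Using \(t+h(w)\) as a new first coordinate, we see that (i) and (ii), for small \(\varepsilon\), force the points to be near the origin. All Fréchet subjets there have \(\limsup A[e_n]\le-1\), so no combination of them satisfies (iii).

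Finally, on \(\ell_2(\Gamma)\) with \(\Gamma\) uncountable, the same upper bounds hold for \(A[e_\gamma]\) and all *directional* subjets whenever \(w_\gamma=0\). Both theorems therefore fail on that space.

The proofs use two tools. Section 3 gives a replacement for Jensen's lemma which needs no measure. Section 4 reduces a minimax problem to a minimization over the simultaneous translations of finitely many points.

## 3. A JENSEN LEMMA USING A BARRIER FUNCTION

We shall often use *Stegall's principle* [16]: if \(\varphi\not\equiv+\infty\) is l.s.c. and bounded below on a closed bounded convex subset of a Hilbert space, then there are arbitrarily small \(\xi\) such that \(\varphi-\langle\xi,\cdot\rangle\) attains its minimum on that set.

Expansions of the form (4) below were studied for convex functions by Borwein and Noll [1]. What matters here is that the expansion comes with a prescribed lower bound for \(A\). The idea of increasing a derivative until no gain is left is taken from Preiss [15], and the barrier is that of Hopf's maximum principle.

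**Theorem 3.1.** *Let \(H\) be separable and \(g:H\to\mathbb R\) continuous, with \(g-\frac M2|\cdot|^2\) concave. Let \((p_0,B)\in J_Fg(x_0)\) and \(\varepsilon>0\). Then there exist \(x\), a proximal subgradient \(p\) of \(g\) at \(x\), and \(A\in\mathcal S(H)\) such that*
\[
|x-x_0|+|p-p_0|+|g(x)-g(x_0)|<\varepsilon,\qquad B-\varepsilon I\le A\le MI,
\]
*and*
\[
\lim_{t\downarrow0,\ u'\to u}\frac{g(x+tu')-g(x)-t\langle p,u'\rangle}{t^2}=\tfrac12A[u],\qquad\forall u\in H. \tag{4}
\]

*Proof.* Say that \((x,p,A)\) *supports* on a set \(D\) if
\[
g(y)\ge g(x)+\langle p,y-x\rangle+\tfrac12A[y-x],\qquad\forall y\in D.
\]
If \(D\) is a neighbourhood of \(x\), concavity gives \(g(y)\le g(x)+\langle p,y-x\rangle+\frac M2|y-x|^2\) for all \(y\), and so \(A\le MI\).

Take an orthonormal basis \((e_j)\) and numbers \(\omega_j>0\) with \(\sum\omega_j=1\). Put \(\Lambda(A)=\sum\omega_jA[e_j]\) and \(A_0=B-\frac\varepsilon2I\). Fix \(\theta\in(0,\frac12)\) with \(4\theta(M-\Lambda(A_0))<\varepsilon\).

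*Step 1: the construction.* At stage \(n\) we have a triple \((x_n,p_n,A_n)\) which supports on \(D_n=B[x_n,r_n]\). We also have an open ball \(U_n\) in \(H\times H\times\mathbb R\) (with the sum norm), centred at \(\zeta_n=(x_n,p_n,g(x_n))\), of radius at most \(2^{-n-1}r_n^2\). Initially \(r_0\le1\), and the radius of \(U_0\) is less than \(\varepsilon\).

A *move* at stage \(n\) is a quadruple \((x',p',R,\delta)\), with \(R\in\mathcal S(H)\), such that

(a) \(R\ge0\), \(\ 0\le\delta\le\theta\Lambda(R)\), and \((x',p',g(x'))\in U_n\);

(b) \((x',p',A_n-\delta I)\) supports on \(D_n\);

(c) \((x',p',A_n+R-\delta I)\) supports on a neighbourhood of \(x'\).

The quadruple \((x_n,p_n,0,0)\) is a move, and every move has \(\Lambda(R)\le2(M-\Lambda(A_n))\). Choose a move \((x_{n+1},p_{n+1},R_n,\delta_n)\) for which \(\Lambda(R_n)\) is at least half of the supremum over all moves. Put \(A_{n+1}=A_n+R_n-\delta_nI\). Choose \(r_{n+1}\le r_n/2\) and \(U_{n+1}\) as required above, with \(\overline U_{n+1}\subseteq U_n\). Then \(D_{n+1}\subseteq D_n\).

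Since \(\Lambda(A_{n+1})-\Lambda(A_n)\ge\frac12\Lambda(R_n)\), we have
\[
\sum\Lambda(R_n)\le2(M-\Lambda(A_0)),\qquad\sum\delta_n<\varepsilon/2. \tag{5}
\]
Let \(\kappa_n=\sum_{j\ge n}\delta_j\). The operators \(A_n-\kappa_nI\) increase and are bounded. Thus \(A_n\) converges strongly to some \(A\) with \(B-\varepsilon I\le A\le MI\). Also \(\zeta_n\to\zeta=(x,p,g(x))\in\bigcap U_n\).

*Step 2: the lower bound.* Let \(y\in D_n\setminus\{x\}\). Then \(y\in D_m\setminus D_{m+1}\) for some \(m\ge n\), so \(|y-x|\ge r_{m+1}/2\). Apply (b) for the move chosen at stage \(m\), and replace \(\zeta_{m+1}\) by \(\zeta\). This causes an error of at most \(C2^{-m}r_{m+1}^2\le4C2^{-n}|y-x|^2\), where \(C\) is independent of \(m\) and \(y\). Moreover \(A_m-\delta_mI\ge A_n-\kappa_nI\). Hence, with \(\gamma_n=\kappa_n+8C2^{-n}\to0\) and \(C_n=A_n-\gamma_nI\),
\[
(x,p,C_n)\ \text{supports on }D_n. \tag{6}
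\]
As \(x\) is interior to \(D_n\), \(p\) is a proximal subgradient.

Let \(\Delta_t(h)=t^{-2}(g(x+th)-g(x)-t\langle p,h\rangle)\). For small \(t\), the concave functions \(\Delta_t-\frac M2|\cdot|^2\) are uniformly bounded on \(B[0,4]\). So the \(\Delta_t\) have a common Lipschitz constant on \(B[0,2]\). By (6), \(\liminf_{t\downarrow0}\Delta_t(u)\ge\frac12A[u]\). To obtain (4), it remains to prove \(\limsup_{t\downarrow0}\Delta_t(u)\le\frac12A[u]\) for unit \(u\).

*Step 3: the upper bound.* Suppose that \(\limsup\Delta_t(u)>\frac12A[u]+2\alpha\), where \(|u|=1\) and \(\alpha>0\). There is \(d\in(0,1)\) with the following property. For every large \(n\) there are arbitrarily small \(t\) for which \(w=\Delta_t-\frac12C_n[\cdot]\) satisfies
\[
w(0)=0,\qquad w\ge0\ \text{ on }t^{-1}(D_n-x)\supseteq B[0,2],\qquad w\ge\alpha\ \text{ on }B[u,d]. \tag{7}
\]

We first fix some constants, none depending on \(n\) or \(t\). Write \(h^\perp=h-\langle h,u\rangle u\), and put
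\[
K=8/d^2,\qquad\sigma(h)=1+\langle h,u\rangle-K|h^\perp|^2,\qquad P=\{h:\sigma(h)\ge0,\ \langle h,u\rangle\le1\}.
\]
The set \(P\) is closed and convex. On it we have \(|h^\perp|\le d/2\), \(|h|\le2\), \(\sigma\le2\), \(\langle\nabla\sigma,u\rangle=1\) and \(|\nabla\sigma|\le1+Kd\). Choose \(d_1>0\) such that \(B[h,d_1]\subseteq P\) whenever \(\sigma(h)>\frac12\) and \(\langle h,u\rangle<1-d/2\).

The function \(a\mapsto\Lambda(a\otimes a)=\sum\omega_j\langle a,e_j\rangle^2\) is weakly continuous on bounded sets. It therefore has a positive minimum \(\lambda_0\) on the weakly compact set \(\{a:\langle a,u\rangle=1,\ |a|\le1+Kd\}\). Put
\[
L=K+d_1^{-2}+(2+Kd)d_1^{-1}.
\]
Take \(q\ge1\) with \(\theta q\lambda_0\ge2L+1\), and let \(\beta=\alpha e^{-2q}\) and \(\psi=\beta e^{q\sigma}\). Then \(\beta\le\psi\le\alpha\) on \(P\).

Now fix a large \(n\) with \(\gamma_n\le\beta\), and take \(t\) as in (7). By Stegall's principle, \(w-\psi-\langle\xi,\cdot\rangle\) attains its minimum on \(P\) at some \(h\), where \(|\xi|\le\beta\) and \(2|\xi|<\beta(e^q-e^{q/2})\). Comparison with the origin gives
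\[
w(h)-\psi(h)<-\beta e^{q/2}.
\]
Since \(w(h)\ge0\), we get \(\sigma(h)>\frac12\). Since \(w(h)<\psi(h)\le\alpha\), we get \(h\notin B[u,d]\), and so \(\langle h,u\rangle<1-d/2\). Thus \(B[h,d_1]\subseteq P\).

Put \(s=\psi(h)\), \(a=\nabla\sigma(h)\), \(\pi=qsa+\xi\), and
\[
\rho(v)=w(h+v)-w(h)-\langle\pi,v\rangle.
\]
For \(|v|\le d_1\), minimality gives
\[
\rho(v)\ge s\big(e^{q\langle a,v\rangle-qK|v^\perp|^2}-1-q\langle a,v\rangle\big)\ge-Kqs|v|^2. \tag{8}
\]
For \(|v|\ge d_1\) with \(h+v\in t^{-1}(D_n-x)\), (7) gives
\[
\rho(v)\ge-s-|\pi||v|\ge-Lqs|v|^2. \tag{9}
\]
Let \(R=q^2s\,a\otimes a\). Expanding the exponential in (8) and using \(L>K\), we obtain
\[
\rho(v)\ge\tfrac12R[v]-Lqs|v|^2\qquad\text{for small }v. \tag{10}
\]

Set \(x'=x+th\), \(p'=p+t(C_nh+\pi)\) and \(\delta=\gamma_n+2Lqs\). Then
\[
g(x'+tv)-g(x')-t\langle p',v\rangle=t^2\big(\rho(v)+\tfrac12C_n[v]\big).
\]
Hence (8) and (9) give (b), and (10) gives (c). Also
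\[
\delta\le(2L+1)qs\le\theta q^2s\lambda_0\le\theta\Lambda(R).
\]
The vectors \(h\) and \(\pi\) are bounded independently of \(t\), and \(\zeta\in U_n\), so (a) holds if \(t\) is small enough. We have found a move with \(\Lambda(R)\ge q^2\beta\lambda_0\). Consequently \(\Lambda(R_n)\ge\frac12q^2\beta\lambda_0\) for all large \(n\), contradicting (5). ∎

## 4. SIMULTANEOUS TRANSLATIONS AND MINIMAX VALUES

Pairs of points on the two sides of a pass were used by Lewis and Pang [13] to locate mountain passes. We shall double the number of points once for each dimension. The induction requires a parameter.

Let \(P\) be a convex subset of a normed space, and give \(Z=P\times H\) the sum metric. For \(a\in Z\) and \(v\in H\), the sum \(a+v\) acts on the second component, and \(\nabla\) is the Fréchet gradient in that component. In this section, \(G:Z\to\mathbb R\) is \(L\)-Lipschitz with \(L\ge1\), and \(\nabla G\) exists and is Lipschitz on \(Z\). Write
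\[
T_G(a;v)=G(a+v)-G(a)-\langle\nabla G(a),v\rangle.
\]

An *\((\varepsilon,k)\)-cage* for \(G\) consists of finitely many points \(a_i\) at mutual distances less than \(\varepsilon\), positive weights \(\lambda_i\) with sum one, and a closed subspace \(V\subseteq H\) of codimension at most \(k\), such that
\[
\Big|\sum\lambda_i\nabla G(a_i)\Big|<\varepsilon,\qquad\sum\lambda_iT_G(a_i;v)\ge-\varepsilon|v|^2\quad\text{for all small }v\in V.
\]

We call \(G\) *\(k\)-regular on* \(W\subseteq Z\) if for each \(r>0\) there is \(\delta=\delta(r)\in(0,r]\) such that, for every \(o\in W\),

(R1) \(G<G(o)-\delta\) at some point of \(B(o,r)\);

(R2) for each \(\ell\in\mathbb R\), every reduced cycle of dimension less than \(k\) in \(\{G<\ell\}\cap B(o,\delta)\) bounds in \(\{G<\ell\}\cap B(o,r)\).

**Lemma 4.1.** *Let \(G\) be \(k\)-regular on \(W\). For each \(r>0\) there is \(s>0\) with the following property. Let \(\ell\in\mathbb R\), and let \(\Sigma\) be a chain of dimension at most \(k\) in \(\{G<\ell+s\}\) such that*
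\[
|\partial\Sigma|\subseteq\{G<\ell\},\qquad|\Sigma|\cap\{G\ge\ell\}\subseteq W.
\]
*Then there is a chain \(\Sigma'\) in \(\{G<\ell\}\) such that \(\Sigma-\Sigma'\) is a boundary in the \(r\)-neighbourhood of \(|\Sigma|\).*

*If \(W=Z\), then \(H_j(\{G<a\},\{G<b\})=0\) for all \(j\le k\) and all real \(b<a\).*

*Proof.* Put \(r_k=r\), \(r_{i-1}=\delta(r_i)/3\) and \(s=\delta(r_0)\). Subdivision changes \(\Sigma\) only by a boundary in \(|\Sigma|\) and a chain in \(|\partial\Sigma|\). We may thus assume that its simplices have diameter less than \(r_0\). Call a face \(\alpha\) of one of these simplices *low* if it lies in \(\{G<\ell\}\). In each other face choose a point \(o_\alpha\) with \(G(o_\alpha)\ge\ell\); then \(o_\alpha\in W\).

We define a chain map \(\Phi\) into \(\{G<\ell\}\), with \(\Phi\alpha=\alpha\) for low faces and \(|\Phi\alpha|\subseteq B(o_\alpha,r_i)\) for the other \(i\)-faces. For vertices use (R1). For an \(i\)-face with \(i\ge1\), the reduced cycle \(\Phi\partial\alpha\) lies in \(B(o_\alpha,r_{i-1}+r_0)\), so (R2) supplies \(\Phi\alpha\).

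Since balls are convex, the same induction gives a chain homotopy between \(\Phi\) and the inclusion. It vanishes on low faces and is carried by \(B(o_\alpha,r_i)\) on the others. Take \(\Sigma'=\Phi\Sigma\).

For the last assertion, let \(\Sigma\) be a relative cycle and \(a'=\max_{|\Sigma|}G\); we may assume \(a'\ge b\). Take \(r<(a-a')/L\). Apply the first part repeatedly, with \(\ell\) decreasing from \(a'\) to \(b\) in steps of at most \(s\). ∎

**Lemma 4.2.** *If \(G\) has no \((\varepsilon,k)\)-cage, then \(G\) is \(k\)-regular on \(Z\), with \(\delta(r)\) depending only on \(r\), \(\varepsilon\) and \(L\).*

*Proof.* We may assume \(r\le1\). Put \(\eta=\varepsilon/4\) and \(\phi(v)=\sqrt{1+|v|^2}-1\), and let
\[
d=\eta\big(\sqrt{1+r^2/4}-1\big),\qquad\delta=\min\{\eta r^2/8,\ r/2,\ d/(2L)\}.
\]

Suppose that (R1) fails at \(o\). For a suitable small \(\xi\), the function \(G(o+v)+\eta|v|^2-\langle\xi,v\rangle\) attains its minimum on \(B[0,r/2]\). Its boundary values exceed \(G(o)\), so the minimum point is interior. This gives a cage with one point and \(V=H\), a contradiction. Thus (R1) holds, which settles the case \(k=0\).

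We prove (R2) by induction on \(k\). Let \(z\ne0\) be a cycle as in (R2), and fix \(o'\in|z|\). On \(B(o,\delta)\times H\) define
\[
N(a,v)=\max\{G(a+v),G(o'+v)\},
\]
\[
G_1(a,v)=\tau\log\big(e^{G(a+v)/\tau}+e^{G(o'+v)/\tau}\big)+\eta\phi(v).
\]
Choose \(\tau>0\) so small that the cycle \(z\times\{0\}\) lies in \(\{G_1<\ell\}\). Both \(G_1\) and its gradient in \(v\) are Lipschitz.

We claim that \(G_1\) has no \((\varepsilon',k-1)\)-cage if \(\varepsilon'\) is small enough. Suppose that \((a_i,v_i)\), \(\lambda_i\), \(V\) form one. Put \(b_i=a_i+v_i\), \(b_i'=o'+v_i\) and \(\xi_i=\nabla G(b_i)-\nabla G(b_i')\). There are \(\theta_i\in(0,1)\) such that
\[
\nabla G_1(a_i,v_i)=\theta_i\nabla G(b_i)+(1-\theta_i)\nabla G(b_i')+\eta\nabla\phi(v_i),
\]
\[
T_{G_1}((a_i,v_i);h)\le\theta_iT_G(b_i;h)+(1-\theta_i)T_G(b_i';h)+\frac{\langle\xi_i,h\rangle^2}{8\tau}+\frac\eta2|h|^2+o(|h|^2).
\]
Since \(\nabla G\) is Lipschitz, \(|\xi_i-\xi_1|\le C\varepsilon'\). So \(|\langle\xi_i,h\rangle|\le C\varepsilon'|h|\) for all \(i\) and all \(h\in V\cap\xi_1^\perp\). For small \(\varepsilon'\), the points \(b_i,b_i'\), the weights \(\lambda_i\theta_i,\lambda_i(1-\theta_i)\) and the subspace \(V\cap\xi_1^\perp\) then form an \((\varepsilon,k)\)-cage for \(G\). This proves the claim.

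By the induction hypothesis and Lemma 4.1, \(z\times\{0\}\) represents zero in the homology of the pair \((\{G_1<\ell\},\{G_1<\ell-d\})\). Consider the open sets
\[
U=\{N<\ell\},\qquad U'=\{N<\ell-d\},\qquad O=\{|v|<r/2\}.
\]
As \(G_1\ge N+\eta\phi\), this pair is contained in \(((U\cap O)\cup U',\,U')\). By excision, \(z\times\{0\}\) is homologous in \(U\cap O\) to a cycle \(z'\) in \(U'\cap O\).

The maps \(\pi(a,v)=a+v\) and \(\pi'(a,v)=o'+v\) send \(U\cap O\) into \(\Omega=\{G<\ell\}\cap B(o,r)\). On \(U'\cap O\) they are linearly homotopic within \(\Omega\), because \(2L\delta\le d\). In the homology of \(\Omega\), therefore,
\[
[z]=\pi_*[z\times\{0\}]=\pi_*[z']=\pi'_*[z']=\pi'_*[z\times\{0\}]=0.
\]
The last equality holds because \(\pi'(\cdot,0)\) is constant. ∎

The next lemma localizes the hypothesis. Here the parameter is absent.

**Lemma 4.3.** *Let \(Z=H\), \(\dim H>k\) and \(W\subseteq H\). If \(G\) has no \((\varepsilon,k)\)-cage in the \(\varepsilon\)-neighbourhood of \(W\), then \(G\) is \(k\)-regular on \(W\).*

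*Proof.* Let \(K\ge1\) be a Lipschitz constant of \(\nabla G\), and put \(\rho=\varepsilon/(20K)\). Define the convex function
\[
\omega(v)=\int_0^{|v|}\min\{4K(t-\rho)_+,\ L+1\}\,dt.
\]
For \(o\in W\), let \(\widetilde G=G-\omega(\cdot-o)\). We show that \(\widetilde G\) has no \((\varepsilon',k)\)-cage, for a small \(\varepsilon'\) independent of \(o\).

Put \(\rho_1=\rho+(L+1)/(4K)\). Outside \(B(o,\rho_1)\) we have \(|\nabla\widetilde G|\ge1\), whereas \(|\nabla\widetilde G|=O(\varepsilon')\) at each point of a cage. So a cage lies either in \(B[o,3\rho]\) or in \(B(o,\rho_1)\setminus B(o,2\rho)\).

In the first case it is an \((\varepsilon,k)\)-cage for \(G\), since \(\omega\) is convex and its gradient there has norm at most \(8K\rho<\varepsilon/2\). In the second case the Hessian of \(\omega(\cdot-o)\) is at least \(2KI\) at its points. Then \(T_{\widetilde G}(a_i;v)\le-\frac K2|v|^2+o(|v|^2)\), which is impossible since \(V\ne\{0\}\).

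By Lemma 4.2, \(\widetilde G\) is \(k\)-regular, with \(\delta(r)\) independent of \(o\). Since \(\widetilde G=G\) on \(B(o,\rho)\), the lemma follows. ∎

## 5. PROOF OF THE MAIN RESULTS

*Proof of Theorem 2.1.* With Theorem 3.1 available, we can follow the regularization argument of [5]. Normalize so that \(\bar x=0\), \(\bar p=0\) and \(f_i(0)=0\). Let \(B'=B-\eta I\) with \(\eta>0\) small. Then \(S(y)\ge\frac12B'[y]\) on a product of small closed balls, on which the \(f_i\) are bounded below. Redefine each \(f_i\) to be \(+\infty\) off its ball. Put \(M=\mu^{-1}+\|B'\|\) and
\[
g_i(x_i)=\inf_{y\in H_i}\{f_i(y)+\tfrac M2|x_i-y|^2\},\qquad g(x)=\sum g_i(x_i).
\]
Then \(g\) is continuous and \(g-\frac M2|\cdot|^2\) is concave. For all \(x,v\),
\[
B'[x+v]+M|v|^2\ge B'[x]+2\langle B'x,v\rangle+\mu^{-1}|v|^2\ge(B'-\mu B'^2)[x].
\]
Hence \(g_i(0)=0\) and \((0,B'-\mu B'^2)\in J_Fg(0)\).

Apply Theorem 3.1 with tolerance \(\eta\) to get \(x,p,A\). Since the variables of \(g\) are separated, (4) shows that \(A=\operatorname{diag}(A_i)\) and \((p_i,A_i)\in J_Dg_i(x_i)\). For small \(\eta\), (2) holds.

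It remains to pass from \(g_i\) to \(f_i\). Let \(y^n\) realize the infimum defining \(g_i(x_i)\) to within \(n^{-2}\). Uniformly for \(|h|=1/n\),
\[
\langle p_i,h\rangle-O(n^{-2})\le g_i(x_i+h)-g_i(x_i)\le M\langle x_i-y^n,h\rangle+O(n^{-2}).
\]
Thus \(y^n\to y_i:=x_i-p_i/M\), and \(y_i\) attains the infimum. Consequently
\[
f_i(y_i+h)-f_i(y_i)\ge g_i(x_i+h)-g_i(x_i),\qquad\forall h,
\]
and \((p_i,A_i)\in J_Df_i(y_i)\). Also \(f_i(y_i)=g_i(x_i)-|p_i|^2/(2M)\). Decrease the tolerance in Theorem 3.1, keeping \(B'\) and the balls fixed. Then \(y_i\), \(p_i\) and \(f_i(y_i)\) become as small as we wish, and \(y_i\) is interior to its ball. The \(y_i\) are the required points. ∎

*Proof of Corollary 2.1.* Take \(\bar x=0\), and let \(D\) be a small closed ball about \(0\). For each \(N\), Stegall's principle gives \(|\xi_N|<1/N\) and a minimum point \(y^N\in D^m\) of
\[
\sum f_i(y_i)+\tfrac\varepsilon4|y_1|^2+N\sum|y_i-y_1|^2-\langle\xi_N,y\rangle.
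\]
The minimum is at most \(\sum f_i(0)\), so \(y_i^N-y_1^N\to0\). By uniform continuity and local minimality, \(\sum f_i(y_i^N)\ge\sum f_i(0)-o(1)\). Hence \(y^N\to0\) and \(\sum f_i(y^N_i)\to\sum f_i(0)\). By lower semi-continuity, \(f_i(y_i^N)\to f_i(0)\) for each \(i\).

For large \(N\), the negatives of the gradient and Hessian of the added quadratic form a Fréchet subjet of \(S\) at \(y^N\). Apply Theorem 2.1 with small \(\mu\) and small tolerance, and evaluate on the vectors \((h,\dots,h)\). The term containing \(N\) is constant in these directions, and the result follows. ∎

*Proof of Corollary 2.2.* Suppose that \(\sup(u-v)>a>0\). Fix \(N\) and let \(\eta>0\) be small. After an arbitrarily small linear perturbation, the function
\[
v(y)-u(x)+N|x-y|^2+\eta(|x|^2+|y|^2)
\]
attains its minimum over a large ball at an interior point. There \(u(x)-v(y)>a\) and \(N|x-y|^2+\eta(|x|^2+|y|^2)\le C\), with \(C\) independent of \(N\) and \(\eta\).

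Theorem 2.1, with \(\mu=1\) and tolerance \(\eta\), gives subjets \((p_1,A_1)\) of \(-u\) and \((p_2,A_2)\) of \(v\) at nearby points. As \(\eta\to0\) they stay bounded, \(p_1+p_2\to0\), and \(A_1+A_2\ge-o(1)I\). Thus \(F(p_2,A_2)\le F(-p_1,-A_1)+o(1)\). It follows that
\[
a\le\sup\{\varphi(x)-\varphi(y):|x-y|\le2\sqrt{C/N}\},
\]
which is false for large \(N\). ∎

For Theorem 2.2 we use a form of the Lasry–Lions regularization [11]. Let \(f\) be bounded, with oscillation \(b\). For a finitely supported probability measure \(\nu\) on \(H\) with barycentre \(\bar\nu\), put
\[
E(x,\nu)=\int|y-x|^2d\nu(y)+|x-\bar\nu|^2,\qquad G_M(x)=\inf_\nu\Big\{\int f\,d\nu+ME(x,\nu)\Big\}.
\]
The function \(E-2|x|^2\) is affine in \(x\), while \(E+2|x|^2=\int|y|^2d\nu+|2x-\bar\nu|^2\) is jointly convex. So \(G_M\) is both semiconcave and semiconvex, and therefore has a Lipschitz gradient [11]. Being bounded, it is also Lipschitz. Directly from the definition,
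\[
\min\{f_\delta,\ \inf f+M\delta^2\}\le G_M\le\min\{f,\ f_\delta+2M\delta^2\}. \tag{11}
\]

**Lemma 5.1.** *Every minimizing sequence \((\nu_n)\) for \(G_M(x)\) satisfies*
\[
\limsup\int|f-G_M(x)|\,d\nu_n\le4\big(G_M(x)-G_{M/2}(x)\big).
\]
*Some minimizing sequence is carried by \(B[x,C/\sqrt M]\), where \(C\) depends only on \(b\).*

*Proof.* By the parallelogram law, \(x-\bar\nu_n\) converges to some \(\xi\). Since \(E(x,\nu)\ge2|x-\bar\nu|^2\), we have \(2M|\xi|^2\le b\). Put
\[
\Psi(y)=f(y)+M|y-x-\xi|^2-2M|\xi|^2.
\]
The minimized quantity equals \(\int\Psi\,d\nu+M|x-\bar\nu-\xi|^2\). Hence \(\int\Psi\,d\nu_n\to G_M(x)\). Test it with \((1-t)\nu_n+t\delta_y\), and let \(n\to\infty\) and then \(t\downarrow0\). This gives \(\Psi(y)\ge G_M(x)\) for all \(y\), so \(\int|\Psi-G_M(x)|\,d\nu_n\to0\).

Now \(|\Psi-f|\le2M(|y-x|^2+|\xi|^2)\), so \(\int|\Psi-f|\,d\nu_n\le2ME(x,\nu_n)+o(1)\). Testing \(G_{M/2}(x)\) with \(\nu_n\) gives \(\limsup ME(x,\nu_n)\le2(G_M(x)-G_{M/2}(x))\). This proves the estimate.

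On the set \(\{\Psi\ge G_M(x)+1\}\), the function \(1+|y-x|^2\) is bounded by a constant multiple of \(\Psi-G_M(x)\). Deleting this set from \(\nu_n\) and normalizing therefore leaves a minimizing sequence. The remaining atoms satisfy \(M|y-x-\xi|^2\le2b+1\). ∎

*Proof of Theorem 2.2.* We make two reductions. First, we may assume \(\dim H>k\): add variables on which \(f\) does not depend, and restrict the resulting subjets and subspace to \(H\).

Second, we may replace \(f\) by \(\min(f,c+1)\), which has the same value (3). At points where \(f\le c+1\), its subjets are subjets of \(f\). At the other points its subjets have \(p=0\) and \(A\le0\), and by (i) their total weight is less than \(\varepsilon\). They can be discarded and the weights normalized.

So let \(f\) be bounded, with oscillation \(b\). Take \(\varepsilon\in(0,\frac12)\) with \(\sup_{|z|}f<c-\varepsilon\). It suffices to prove (i)–(iii) with \(O(\varepsilon)\) in place of \(\varepsilon\), where the implied constants depend only on \(b\).

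*Step 1: a cage.* We use Struwe's monotonicity argument [17]. For continuous \(G\), write \(c(G)=\inf_{\partial\Sigma=z}\max_{|\Sigma|}G\). By (11), \(c(G_M)\uparrow c\) as \(M\to\infty\). Fix \(M>\varepsilon^{-2}\) with \(c(G_{M/2})>c-\varepsilon^2\). For \(0\le\tau\le\varepsilon\) put
\[
D=G_M-G_{M/2}\ge0,\qquad G^\tau=G_M-\tau D,\qquad m(\tau)=c(G^\tau).
\]
The function \(m\) is nonincreasing, with values in \((c-\varepsilon^2,c]\). So \(m'(\tau)>-\varepsilon\) at some \(\tau\in(0,\varepsilon)\). Let \(G=G^\tau\) and
\[
W=\{x:D(x)<2\varepsilon,\ |G(x)-c|<\varepsilon\}.
\]

For each small \(t>0\) there is a chain \(\Sigma\) with \(\partial\Sigma=z\) on which \(G+tD<m(\tau)+\varepsilon t\). Put \(\ell=m(\tau)-\varepsilon t\). Then \(\Sigma\) lies in \(\{G<\ell+2\varepsilon t\}\), \(z\) lies in \(\{G<\ell\}\), and \(|\Sigma|\cap\{G\ge\ell\}\subseteq W\). If \(G\) were \(k\)-regular on \(W\), Lemma 4.1 would show, for small \(t\), that \(z\) bounds in \(\{G<\ell\}\). This contradicts \(\ell<c(G)\).

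By Lemma 4.3, \(G\) has \((\varepsilon',k)\)-cages within distance \(\varepsilon'\) of \(W\) for every \(\varepsilon'>0\). As \(G\) and \(D\) are Lipschitz, there is an \((\varepsilon,k)\)-cage at whose points \(D<3\varepsilon\) and \(|G-c|<2\varepsilon\). Let \(V\) be its subspace.

*Step 2: a minimum problem.* Since \(G=(1-\tau)G_M+\tau G_{M/2}\), the weighted sum of the translates of \(G\) over the cage has the form
\[
\Gamma(v)=\sum\alpha_iG_{M_i}(a_i+v).
\]
Here each point of the cage is listed twice, the \(\alpha_i>0\) have sum one, and \(M_i\in\{M,M/2\}\). The indices with \(M_i=M/2\) have total weight \(\tau<\varepsilon\).

Let \(p=\nabla\Gamma(0)\), so that \(|p|<\varepsilon\), and let \(\Pi\) be the orthogonal projection onto \(V^\perp\). If \(K\) is a Lipschitz constant of \(\nabla\Gamma\), the cage inequality at \(v-\Pi v\) gives, for small \(v\),
\[
\Gamma(v)\ge\Gamma(0)+\langle p,v\rangle-\varepsilon|v|^2-K|v||\Pi v|-\tfrac K2|\Pi v|^2.
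\]
So there are \(r,N>0\) such that \(q(v)=-\langle p,v\rangle+3\varepsilon|v|^2+N|\Pi v|^2\) satisfies
\[
\Gamma(v)+q(v)\ge\Gamma(0)+\varepsilon|v|^2,\qquad|v|\le r. \tag{12}
\]

Let \(\kappa>0\). By Lemma 5.1, choose \(\nu_i=\sum_j\nu_{ij}\delta_{a_{ij}}\), with \(\nu_{ij}>0\) and \(|a_{ij}-a_i|=O(\varepsilon)\), realizing \(G_{M_i}(a_i)\) to within \(\kappa\). For \(y=(y_{ij})\) put \(\nu_i^y=\sum_j\nu_{ij}\delta_{y_{ij}}\). Let \(\lambda_{ij}=\alpha_i\nu_{ij}\) and
\[
Q(v,y)=\sum\alpha_iM_iE(a_i+v,\nu_i^y)+\varepsilon\sum|y_{ij}-a_{ij}-v|^2,
\]
\[
\Theta(v,y)=\sum\lambda_{ij}f(y_{ij})+Q(v,y)+q(v).
\]
The quadratic function \(Q\) is unchanged when one vector is added to \(v\) and to all \(y_{ij}\). Put \(e(v,y)=|v|^2+\sum|y_{ij}-a_{ij}-v|^2\). By (12),
\[
\Theta\ge\Gamma(0)+\varepsilon e\ \text{ on }\{e\le r^2\},\qquad\Theta(0,(a_{ij}))\le\Gamma(0)+\kappa.
\]
By Stegall's principle, an arbitrarily small linear perturbation of \(\Theta\) attains its minimum on \(\{e\le r^2\}\) at a point \((\hat v,\hat y)\) where \(\Theta\le\Gamma(0)+2\kappa\). Thus \(e(\hat v,\hat y)\le2\kappa/\varepsilon\), and the point is interior for small \(\kappa\).

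By (12) again, \(\nu_i^{\hat y}\) realizes \(G_{M_i}(a_i+\hat v)\) to within \(2\kappa/\alpha_i\). As \(\kappa\to0\) we have \(\hat v\to0\), so these measures are minimizing for \(G_{M_i}(a_i)\). Use Lemma 5.1 when \(M_i=M\), and the bound \(|f-c|\le b\) when \(M_i=M/2\). For small \(\kappa\) we obtain
\[
\sum\lambda_{ij}|f(\hat y_{ij})-c|=O(\varepsilon),\qquad\operatorname{diam}\{\hat y_{ij}\}=O(\varepsilon),\qquad|\nabla q(\hat v)|<\varepsilon. \tag{13}
\]
Fix such a \(\kappa\), with the linear perturbation so small that the sum of its components has norm less than \(\varepsilon\).

*Step 3: separation of the summands.* Apply Theorem 2.1 at \((\hat v,\hat y)\) to the zero function of \(v\) and the functions \(\lambda_{ij}f\). The Fréchet subjet is the one given by local minimality, so \(B=-(Q+q)''\). We obtain a subjet \((p_0,A_0)\) of the zero function, for which \(p_0=0\) and \(A_0\le0\). We also obtain subjets \(\lambda_{ij}(p_{ij},A_{ij})\) with \((p_{ij},A_{ij})\in J_Df(x_{ij})\).

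Take \(\mu\) and the tolerance sufficiently small, and evaluate the conclusions on the vectors \((h,\dots,h)\), along which \(Q\) is constant. This gives
\[
\Big|\sum\lambda_{ij}p_{ij}\Big|<3\varepsilon,\qquad\sum\lambda_{ij}A_{ij}\ge-q''-\varepsilon I=-7\varepsilon I-2N\Pi.
\]
Since \(\Pi\) vanishes on \(V\), these are (ii) and (iii). Finally, (i) follows from (13), because \(x_{ij}\) and \(f(x_{ij})\) can be taken arbitrarily close to \(\hat y_{ij}\) and \(f(\hat y_{ij})\). ∎
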